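# The Minimax Regret of Corrupt Bandits in a Changing Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose mean rewards change at unknown times and whose rewards are hidden, for example to preserve local differential privacy. The learner sees only binary feedback, linked to each arm's reward by a known monotone corruption function. For every family of continuous, strictly monotone corruption functions, we determine the minimax regret over $T$ steps and $L\ge2$ stationary segments, up to a factor $O(\log\log(16T/L))$. The factor is a constant for randomized response, for any function shared by all arms, and under a doubling condition. A single algorithm attains these rates, knowing neither $T$ nor $L$. We deduce the exact order of the regret under arm-dependent privacy levels. We also show that the problem can be harder than its stationary segments by an unbounded factor.

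## 1 Introduction

A recommender system learns from its users' reactions, which may be sensitive. Under local differential privacy, each reaction is randomized before the system sees it. Corrupt bandits (Gajane, Urvoy and Kaufmann 2018) model this situation: the reward of arm $a$ stays hidden, and a known function $g_a$ maps its mean to the mean of the observed feedback.

Preferences also change over time. Gajane (2023) introduced corrupt bandits with abrupt changes and a sliding-window algorithm tuned with $T$ and $L$. For $K$ arms, its regret bound is $\tilde O(K\sqrt{LT})$ plus a sum of inverse Kullback–Leibler divergences. That sum is unbounded over environments, so the worst-case cost of corruption remained undetermined.

This cost is not described by one noise level per arm. A nonlinear $g_a$ can be informative at some reward levels and almost flat at others, and the flat parts of different arms may or may not coincide. We identify a functional $\Psi(T,L)$ that accounts for these effects.

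**Main Contributions**

1. We construct an algorithm, Sweep-CF, whose only input is $g_1,\dots,g_K$. Its regret is $O(\Lambda\Psi)$, where $\Lambda\le\log\log(16T/L)$ always, and $\Lambda$ is bounded for broad classes of corruption functions (Theorem 1).
2. For every family of corruption functions and $L\ge2$, every algorithm has worst-case regret at least $\Psi/180$, even if it knows $T$ and $L$ (Theorem 2).
3. With privacy level $\epsilon_a\le1$ for arm $a$, the best regret over all algorithms and all locally private mechanisms is $\Theta(\min\{T,(LT\sum_a\epsilon_a^{-2})^{1/2}\})$ (Corollary 4). This answers the question in Gajane (2023) about an unknown number of changes.
4. For some corruption functions, not knowing the change times multiplies the minimax regret by $\Omega(\sqrt{K/\log K})$ (Corollary 3).

**Related Work.** With observed rewards, regret $\tilde O(\sqrt{KLT})$ is attainable without knowing $L$ (Auer, Gajane and Ortner 2019; Wei and Luo 2021). Suk and Kpotufe (2022) count only significant changes, and M. Zhang (2026) treats oblivious adversarial losses. X. Zhang (2026) gives rates in terms of supplied budgets for the drift and the largest variance. Levy, Touitou and Rosenberg (2026) let classes of arms change at different rates.

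If each $g_a$ is affine with slope $\kappa_a$, one can debias the feedback and run a standard algorithm. This gives $\tilde O(\sqrt{KLT}/\min_a|\kappa_a|)$. Our bound removes the logarithms and gains a further factor of up to $\sqrt K$. If $g_a$ is not affine, no function of one feedback value estimates the reward without bias. We know of no earlier minimax result for general corruption functions.

We borrow several ideas. Randomly scheduled tests at many scales come from Auer et al. (2019) and Wei and Luo (2021). The latter also use separate tests for a rising optimum and for poor collected rewards. Our sweeps use tests of power one (Robbins 1970), with scale-dependent confidence as in MOSS (Audibert and Bubeck 2009). Tolerating a constant error probability at each stage recalls noisy binary search (Feige et al. 1994). The lower bound develops the hidden-window argument of Garivier and Moulines (2011), and $\Psi$ is related to the Hellinger modulus of Donoho and Liu (1991).

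## 2 Non-Stationary Stochastic Corrupt Bandits

There are $K\ge2$ arms with known continuous, strictly monotone functions $g_a:[0,1]\to[0,1]$. The mean rewards $\mu_{a,t}\in[0,1]$ are fixed in advance. The steps $1,\dots,T$ split into at most $L\le T$ *segments*, on each of which all means are constant. If the learner pulls $\hat a_t=a$, it observes a fresh Bernoulli variable with mean $g_a(\mu_{a,t})$. This is the setting of Theorem 1 of Gajane (2023). By flipping the feedback of an arm if necessary, we assume that every $g_a$ is increasing.

With $\mu_{*,t}=\max_a\mu_{a,t}$, define
$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T(\mu_{*,t}-\mu_{\hat a_t,t}).$$
Let $\mathcal R^*(T,L)$ be the minimax regret over algorithms that know $T$, $L$ and the $g_a$. Throughout, $C$, $O$, $\Omega$ and $\asymp$ involve only universal constants.

**Randomized Response.** Suppose a binary reward $i$ of arm $a$ is reported truthfully with probability $p_{ii}(a)$. Then $g_a(x)=1-p_{00}(a)+\kappa_ax$, where $\kappa_a=p_{00}(a)+p_{11}(a)-1$ is assumed nonzero.

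**The Complexity of the Corruption.** Put $\psi(p)=\arcsin\sqrt p$ and $\phi_a=\psi\circ g_a$. For $0\le y<z\le1$, let
$$N_a(y,z)=(\phi_a(z)-\phi_a(y))^{-2}\ge4/\pi^2.$$
Up to constants, this is the number of pulls needed to distinguish mean reward $y$ from mean reward $z$. Set $N_a(y,z)=0$ if $y<0$ or $z>1$. Define
$$V(\theta)=\sup_x\sum_a\ \sup_{u,v\ge\theta}uv\,N_a(x-u,x+v),\qquad \Psi(T,L)=\inf_{\theta>0}\Big\{T\theta+\frac{LV(\theta)}\theta\Big\}.$$
Here $x$ represents the best mean. An arm at $x-u$ costs $u$ per pull, and overlooking its jump to $x+v$ costs $v$ per step. The arms share $x$, but each has its own $u$ and $v$.

The algorithm uses a variant of $V$. Call the numbers $1,\frac12,\frac14,\dots$ *dyadic*. Let $\gamma(u,v)=1+|\log_2(u/v)|$ and $\gamma(0,v)=1$. With $\theta,u,v$ dyadic, set
$$W(\theta)=\sup_x\sum_a\max_{u\ge\theta}\sum_{v\ge\theta}\gamma(u,v)\,uv\,N_a(x-u,x+v).$$
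Both $V$ and $W$ are finite and non-increasing. They vanish for $\theta>1/2$ and are at least $2/\pi^2$ for $\theta\le1/2$. Taking $u=v=w/2$ gives
$$\sum_aN_a(y,y+w)\le\frac{4\min\{V(\theta),W(\theta)\}}{w^2}\quad\text{for all }y\text{ and all dyadic }w\ge2\theta.\tag{1}$$

## 3 The Proposed Algorithm

Sweep-CF works in phases and keeps a guess $x$ of the best mean. A phase of level $k$ lasts at most $n=2^k$ steps. Its resolution $\Delta=\Delta_k$ is the smallest dyadic number satisfying
$$10^6\,W(\Delta)\le n\Delta^2.\tag{2}$$
We have not optimized the constants.

A list of feedback values of arm $a$ with average $\hat\lambda$ is *low for $(y,z)$* if $\psi(\hat\lambda)\le(\phi_a(y)+\phi_a(z))/2$. For $r\ge1$, let
$$b_a(y,z,r)=\lceil24rN_a(y,z)\rceil\le27rN_a(y,z).$$

**Sweeps.** For dyadic $v\ge2\Delta$, the routine $\mathrm{Sweep}(c,v)$ tries to certify that all means are below $c+v$. If $c+v>1$, it ends without pulling. Otherwise it takes the arms in order, pulls each until it is dismissed, and ends when all are dismissed.

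Call $u$ *admissible* if $u\le c$ and $u$ is either $0$ or a dyadic number at least $\Delta$. Arm $a$ is dismissed once, for some admissible $u$, the sweep's own samples of $a$ number at least $b_a(c-u,c+v,\gamma(u,v))$ and are low for $(c-u,c+v)$. A sweep can be paused and resumed.

A phase has three components.

* **The descent** runs $\mathrm{Sweep}(c_i,2\Delta)$ for $i=0,\dots,5$ in order, where $c_i=x-2i\Delta$.
* **Probes** look for means above $x$. There is a type $(\theta,v)$ for all dyadic $\theta\ge\Delta$ and $v\ge2\theta$. A probe of this type runs $\mathrm{Sweep}(x,v)$. It *expires* if it makes $D_{\theta,v}$ pulls without ending. Its deadline and launch probability are
$$D_{\theta,v}=\Big\lceil\frac{324\gamma(\theta,v)W(\theta)}{v^2}\Big\rceil,\qquad p_{\theta,v}=\frac{m_\theta v}{\theta n},\qquad\text{where }m_\theta=\gamma(\Delta,\theta).$$
These probabilities sum to less than one by (3) below.
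* **Meters** record the cost of pulling arms below $x$. There is a meter $S_\theta$, initially zero, for each dyadic $\theta\ge\Delta$. For each arm $a$ and dyadic $u\in[2\theta,x/2]$, all feedback of $a$ in the phase is cut into consecutive blocks of length
$$b_{a,\theta,u}=b_a(x-2u,x-u,\gamma(\theta,u)).$$
Each completed block that is low for $(x-2u,x-u)$ adds $u\,b_{a,\theta,u}$ to $S_\theta$.

> **Algorithm 1: Sweep-CF**
>
> **Input:** $g_1,\dots,g_K$.
>
> 1. Set $k=0$ and $x=1$.
> 2. Start a fresh phase with $n=2^k$ and $\Delta=\Delta_k$. If $\Delta=1$, pull arm 1 for $n$ steps, set $x'=x$ and go to step 5.
> 3. Repeat $n$ times:
>    - Independently of the past, launch at most one probe, choosing type $(\theta,v)$ with probability $p_{\theta,v}$.
>    - Give the pull to the newest probe that has neither ended nor expired, or to the descent if there is none. Update the meters.
>    - Raise an alarm if sweep $5$ of the descent has ended. Also raise one if, for some $\theta$, either $S_\theta\ge10^4\theta n$ or $m_\theta$ probes of types $(\theta,\cdot)$ have expired.
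> 4. Let $i$ index the descent's current sweep. If $i=0$, raise an alarm. Otherwise set $x'=\min\{1,c_i+4\Delta\}$.
> 5. Replace $(k,x)$ by $(k+1,x')$ and go to step 2.
>
> An alarm stops the phase immediately and sends the algorithm to step 1.

Let $M\le K$ be the number of distinct corruption functions. Let the *doubling constant* $\rho\in[1,\infty]$ be the supremum, over all arms, of the ratio of the increments of $\phi_a$ on two adjacent subintervals of $[0,1]$ of equal length. Put
$$\Lambda=\min\{\rho,\ \log(eM),\ \log\log(16T/L)\}.$$

**Theorem 1.** *For all corruption functions, all $1\le L\le T$ and every environment with at most $L$ segments, Sweep-CF satisfies*
$$\operatorname{Regret}(T)\le C\Big(T\theta+\frac{LW(\theta)}\theta\Big)\quad\text{for every dyadic }\theta.$$
*Consequently, $\operatorname{Regret}(T)\le C\Lambda\,\Psi(T,L)$.*

**Theorem 2.** *For all corruption functions, all $2\le L\le T$ and all $\theta\in(0,1/2]$,*
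$$\mathcal R^*(T,L)\ge\tfrac1{90}\min\big\{T\theta,\sqrt{LT\,V(\theta)}\big\}.$$
*Consequently, $\mathcal R^*(T,L)\ge\Psi(T,L)/180$.*

Thus Sweep-CF is minimax optimal up to a constant whenever $M$ or $\rho$ is bounded. In the corollaries, $2\le L\le T$.

**Corollary 1.** *For randomized response, let $\sigma_a^2=N_a(0,1)\le\kappa_a^{-2}$. Then*
$$\mathcal R^*(T,L)\asymp\min\Big\{T,\sqrt{LT\textstyle\sum_a\sigma_a^2}\Big\},$$
*and Sweep-CF attains this rate.*

Nonlinear corruption can change the exponent of $T$ and the role of $K$.

**Corollary 2.** *Let $g_a(x)=\frac12+\frac14(x-z_a)^3$. Then Sweep-CF is minimax optimal up to a constant, and*
$$\mathcal R^*(T,L)\asymp\begin{cases}\min\{T,\ (KL)^{1/6}T^{5/6}\}&\text{if all }z_a=1/2,\\ \min\{T,\ L^{1/6}T^{5/6}+(KL)^{1/5}T^{4/5}\}&\text{if }z_a=a/K.\end{cases}$$

Without corruption, the rate $\sqrt{KLT}$ is $L$ times the stationary rate at horizon $T/L$. This principle fails for corrupt bandits.

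**Corollary 3.** *For every $K\ge4$ there are piecewise linear corruption functions such that $\mathcal R^*(T,L)=\Omega(K\sqrt{LT})$ whenever $T/L\ge K^{K+2}$, while a learner told the change times achieves $O(\sqrt{KLT\log K})$.*

**Remark.** Take $K=L=2$ and symmetric randomized response with slope $\kappa=T^{-1/4}$. At $\theta=1/2$, the proof of Theorem 2 gives regret $\Omega(T^{3/4})$ using only environments whose gaps are at least $1/2$. On these environments, the expression in Theorem 1 of Gajane (2023) is $\tilde O(\sqrt T+\kappa^{-2})=\tilde O(\sqrt T)$. So no algorithm satisfies that bound with constants independent of the corruption. The corruption must enter the leading term.

## 4 Corruption Mechanism for Arm-Dependent Local Privacy

Some items are more sensitive than others, so we give each arm its own privacy level $\epsilon_a>0$.

**Definition 1.** A mechanism that maps a reward $i\in\{0,1\}$ to an output with law $Q_i$ is *$\epsilon$-locally differentially private* if $e^{-\epsilon}Q_0\le Q_1\le e^\epsilon Q_0$.

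**Corollary 4.** *Let rewards be Bernoulli. Suppose that, at each pull of arm $a$, the learner may choose any $\epsilon_a$-locally differentially private mechanism, depending on past outputs. The minimax regret over algorithms and mechanisms is of order*
$$\min\bigg\{T,\ \sqrt{LT\sum_a\Big(\frac{e^{\epsilon_a}+1}{e^{\epsilon_a}-1}\Big)^2}\bigg\}.$$
*Sweep-CF attains it with $p_{00}(a)=p_{11}(a)=e^{\epsilon_a}/(1+e^{\epsilon_a})$.*

For example, one arm with level $\epsilon\le1$ among arms with level $1$ gives regret $O(\sqrt{LT(K+\epsilon^{-2})})$. The debiasing reduction gives $\tilde O(\sqrt{LTK\epsilon^{-2}})$.

## 5 Elements of Mathematical Analysis

We outline the proof of Theorem 1. Complete proofs are in the Appendix.

The regret of a step splits as $(\mu_{*,t}-x)+(x-\mu_{\hat a_t,t})$. The probes control the first term and the meters control the second. For every dyadic $\theta\ge\Delta$, a phase therefore costs $O(\theta n)$, plus $O(W(\theta)/\theta)$ for each change it meets. Each test compares one arm with known levels, so we never estimate a reward.

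It remains to show that restarts are cheap. In a stationary environment, the probability of a false alarm at scale $\theta$ decays geometrically in $\log(\theta/\Delta)$. A whole phase then errs with probability at most $1/20$. This constant suffices because the costs of successive levels grow geometrically: climbing back to a level costs about as much as one phase at that level. A potential function makes this precise, with no union bound over the horizon.

## 6 Concluding Remarks

The functional $\Psi$ determines the minimax regret of non-stationary corrupt bandits up to the factor $\Lambda$, and this accuracy needs no knowledge of the horizon or the changes. We leave open:

1. the exact order when neither $M$ nor $\rho$ is bounded, where our bounds can differ by a doubly logarithmic factor;
2. the corresponding rates under a variation budget;
3. a version of the algorithm with practical constants.

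## Appendix A. Proof of Theorem 1

Extend the last segment beyond $T$, and let the last phase run to its end. This can only increase the regret. Statements about one phase are conditional on the history at its start.

A sweep with $c<0$ never ends, so the guess $x$ always lies in $(0,1]$. Every phase lasts at least one step.

Generate feedback as $\mathbf 1\{U\le g_a(\mu_{a,t})\}$ from fresh uniform variables $U$. We can draw them in advance in two ways, both of which give the correct law of the phase.

- In the *sweep model*, each sweep of the descent and each possible launch step has its own sequence for each arm.
- In the *arm model*, each arm has one sequence, read in the order of its pulls.

In both models, launch draws are made for all steps, even after the phase has stopped.

Suppose $\Delta\le1/2$. We use the sums $\sum_{j\ge1}(1+j)2^{-j}=3$ and $\sum_{j\ge0}(1+j)4^{-j}=16/9$. Since $D_{\theta,v}\le330\gamma(\theta,v)W(\theta)/v^2$, condition (2) gives
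$$\sum_{\theta,v}p_{\theta,v}D_{\theta,v}\le\frac{990W(\Delta)}n\sum_{\theta\ge\Delta}\frac{m_\theta}{\theta^2}\le\frac{1760W(\Delta)}{n\Delta^2}\le\frac1{500}.\tag{3}$$
By (1), for each dyadic $\theta\ge\Delta$,
$$\sum_u\sum_au\,b_{a,\theta,u}\le\sum_{u\ge2\theta}\frac{108\gamma(\theta,u)W(\theta)}u\le\frac{324W(\theta)}\theta.\tag{4}$$

### A.1 Sweeps

In this subsection and the next, the means are constant and we omit the time index.

**Lemma 1.** *Let $0\le y<z\le1$, $r\ge1$ and $j\ge24rN_a(y,z)$. If $\mu_a\le y$, the first $j$ samples of arm $a$ fail to be low for $(y,z)$ with probability at most $e^{-6r}$. If $\mu_a\ge z$, the probability that the first $j'$ samples are low for some $j'\ge j$ is at most $e^{-6r}$.*

*Proof.* For Bernoulli$(p)$ samples and $q<p$, the maximal Chernoff bound states that
$$\mathbb P(\exists j'\ge j:\hat p_{j'}\le q)\le e^{-j\,\mathrm{kl}(q,p)}.$$
It follows from Ville's inequality for the likelihood ratio, and the upper tail is symmetric. By Jensen's inequality,
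$$\mathrm{kl}(q,p)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos(\psi(p)-\psi(q))\ge(\psi(p)-\psi(q))^2.$$
Either error requires a deviation of at least $1/(2\sqrt{N_a(y,z)})$ on the $\psi$ scale. ∎

**Lemma 2.** *Let $\tau_a$ be the number of pulls of arm $a$ in an unrestricted run of $\mathrm{Sweep}(c,v)$.*

1. *If $\mu_*\ge c+v$, the sweep ends with probability at most $1/200$.*
2. *If $u$ is admissible and $\mu_a\le c-u$, then $\mathbb E\tau_a\le28\gamma(u,v)N_a(c-u,c+v)$.*
3. *If $\mu_*\le c$, $\theta\le v/2$ is dyadic and $r\ge1$, then $\mathbb P\big(\sum_a\tau_a>324rW(\theta)/v^2\big)\le e^{-9r}$.*

*Proof.* We may assume $c+v\le1$. In part 1, Lemma 1 shows that a given best arm is dismissed with probability at most
$$\sum_ue^{-6\gamma(u,v)}\le e^{-6}\Big(2+2\sum_{j\ge1}e^{-6j}\Big)<\frac1{200}.$$

In part 2, let $b_a=b_a(c-u,c+v,\gamma(u,v))$. Lemma 1 gives $\mathbb P(\tau_a>jb_a)\le e^{-6j}$ for integers $j\ge0$. Hence $\mathbb E\tau_a\le b_a/(1-e^{-6})$.

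In part 3, take $u=0$. The same tail bound gives $\mathbb Ee^{5\tau_a/b_a}\le e^5/(1-e^{-1})\le e^6$. By (1), $\beta=\sum_ab_a\le108W(\theta)/v^2$. Convexity gives $\mathbb E\exp(5\sum_a\tau_a/\beta)\le e^6$. Therefore $\mathbb P(\sum_a\tau_a>3r\beta)\le e^{6-15r}\le e^{-9r}$. ∎

### A.2 A phase without changes

Call a state $(k,x)$ *accurate* if $\mu_*\in[x-8\Delta_k,x]$. Since $\Delta_0=1$, the state $(0,1)$ is always accurate. We also have
$$\Delta_k/2\le\Delta_{k+2}\le\Delta_{k+1}\le\Delta_k.\tag{5}$$
Indeed, if $\Delta_k/4$ satisfied (2) at level $k+2$, then $\Delta_k/2$ would satisfy it at level $k$.

**Lemma 3.** *With probability at least $19/20$, both of the following hold:*

- *(a) if the phase raises no alarm, the next state is accurate;*
- *(b) if its initial state is accurate, it raises no alarm.*

*Proof.* If $\Delta=1$, then $x=1$ and the claim follows from (5). Assume $\Delta\le1/2$.

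*The descent.* Use the sweep model. By (3) and Markov's inequality, the deadlines of the probes drawn in the $n$ steps total at most $n/2$, except with probability $0.004$. By Lemma 2, except with probability $0.03$:

- every descent sweep with $\mu_*\ge c_i+2\Delta$ never ends;
- every descent sweep with $\mu_*\le c_i$ needs at most $81W(\Delta)/\Delta^2\le n/12$ pulls.

Suppose these events hold and step 4 is reached. The descent has received at least $n/2$ pulls, so all sweeps with $c_i\ge\mu_*$ have ended. The current index therefore satisfies $\mu_*>c_i$. If $i\ge1$, sweep $i-1$ has ended, so $\mu_*<c_i+4\Delta$. Together with (5), this gives (a).

From now on assume that the initial state is accurate. Then $c_5+2\Delta\le\mu_*\le c_0$, so on the same events the descent causes no alarm.

*The probes.* Fix $\theta$. For each of the $n$ steps, consider the event that a probe of some type $(\theta,v)$ is drawn and needs more pulls than its deadline. These events are independent. By Lemma 2, their probabilities sum to at most
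$$m_\theta\sum_{j\ge1}2^je^{-9(1+j)}\le10^{-6}m_\theta.$$
At least $m_\theta$ of them occur with probability at most $(10^{-6}m_\theta)^{m_\theta}/m_\theta!\le(10^{-6}e)^{m_\theta}$. The $m_\theta$ are distinct positive integers, so the sum over $\theta$ is below $10^{-5}$.

*The cost of the pulls.* Let $\delta_a=(x-\mu_a)_+$ and $Y=\sum_t\delta_{\hat a_t}$, summed over the phase. Arms with $\delta_a\le20\Delta$ contribute at most $20\Delta n$ to $Y$.

Fix $c\in[x-10\Delta,x]$. For each other arm, let $u_a$ be the largest dyadic number not exceeding $c-\mu_a$. It is admissible and $\delta_a\le4u_a$. Write $\tau_a(c,v)$ for the pull count in Lemma 2. That lemma and the definition of $W$ give
$$\sum_{v\ge2\Delta}v\sum_{a:\delta_a>20\Delta}\delta_a\,\mathbb E\tau_a(c,v)\le112W(\Delta).$$
The descent has six sweeps with $v=2\Delta$. The expected number of probes drawn with a given $v$ is at most $\sum_\theta m_\theta v/\theta\le4v/\Delta$. Hence
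$$\mathbb EY\le20\Delta n+(336+448)W(\Delta)/\Delta\le21\Delta n.$$

*The meters.* Use the arm model and fix $\theta$. Pairs $(a,u)$ with $u<\delta_a$ add at most $2Y$ to $S_\theta$.

Now fix $u$ and consider the blocks of the arms with $\delta_a\le u$. Let block $j$ have length $b_j$. Let $\xi_j$ indicate that it is low, evaluated on all its entries whether or not they are read. By Lemma 1,
$$q_j=\mathbb E\xi_j\le e^{-6\gamma(\theta,u)}\le(\theta/u)^4.$$
By (2) and (4), the blocks that are started have total length at most $n+\sum_ab_{a,\theta,u}\le2n$. They therefore add at most $2nu(\theta/u)^4+Z_u$ to the meter, where
$$Z_u=u\sum_jb_j(\xi_j-q_j)\mathbf 1\{j\text{ is started}\}.$$

The summands of $Z_u$ are orthogonal. Indeed, for $i\ne j$, neither $\xi_i$ nor the event "both are started, and $i$ first" depends on the entries of block $j$. Likewise, the event that $j$ is started is independent of $\xi_j$. Bounding $b_j$ by (4), we obtain
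$$\mathbb EZ_u^2\le u^2\cdot\frac{324W(\theta)}{\theta u}\cdot2n(\theta/u)^4\le(n\Delta)^2(\theta/u)^2.$$
Summing over $u\ge2\theta$ gives $S_\theta\le\theta n+X_\theta$, where $X_\theta=2Y+\sum_u|Z_u|$ has mean at most $43\Delta n$. So some meter raises an alarm with probability at most
$$\sum_{\theta\ge\Delta}\frac{43\Delta}{9999\,\theta}<0.009.$$
The four failure probabilities total less than $1/20$. ∎

### A.3 A phase with arbitrary changes

**Lemma 4.** *Let $\ell$ be the number of segments that a phase meets before it stops. For every initial state and every dyadic $\theta\ge\Delta$, its expected regret is at most*
$$C\big(\theta n+\mathbb E[\ell-1]\,W(\theta)/\theta\big).$$

*Proof.* The case $\theta=1$ is trivial. Otherwise $W(\theta)/\theta\le\theta n$ by (2), so it suffices to prove the bound with $\ell$ in place of $\ell-1$.

*The sum of $\mu_{*,t}-x$.* Use the sweep model. Steps with $\mu_{*,t}-x<2\theta$ contribute at most $2\theta n$. For any other step, choose the dyadic $v_t\ge2\theta$ with $v_t\le\mu_{*,t}-x<2v_t$, and put $D_t=D_{\theta,v_t}$.

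Call such a step *early* if $t,\dots,t+2D_t-1$ lie in one segment. The steps that are not early contribute at most $4v_tD_t\le1320W(\theta)/\theta$ per segment met.

For early $t$, let $G_t$ be the intersection of three independent events:

1. the launch draw at $t$ has type $(\theta,v_t)$;
2. this probe's sweep would never end if the means stayed as they are at $t$;
3. the deadlines drawn at $t+1,\dots,t+2D_t-1$ total less than $D_t$.

The event $G_t$ is independent of whether the phase reaches step $t$. Lemma 2, (3) and Markov's inequality give $\mathbb P(G_t)\ge m_\theta v_t/(2\theta n)$.

We count the early steps of the phase at which $G_t$ occurs. If the phase also reaches $t+2D_t-1$, the probe launched at $t$ receives $D_t$ pulls and expires, because only newer probes can interrupt it. This happens at most $m_\theta$ times.

At most one other such step exists. If $t<t'$ were two of them, then $t'<t+2D_t-1$. The two steps would share a segment, so $D_{t'}=D_t$, contradicting event 3 for $t$. The count is thus at most $m_\theta+1\le2m_\theta$. Taking expectations,
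$$\sum_{t\text{ early}}v_t\,\mathbb P(\text{the phase reaches }t)\le4\theta n.$$
Early steps therefore contribute at most $8\theta n$ in expectation.

*The sum of $x-\mu_{\hat a_t,t}$.* Use the arm model. Pulls with $x-\mu_{a,t}<4\theta$ contribute at most $4\theta n$. Fix a segment $I$ and an arm $a$ with $x-\mu_{a,t}\ge4\theta$ on $I$. Choose the dyadic $u$ with $2u\le x-\mu_{a,t}<4u$. Then $u\in[2\theta,x/2]$. Put $b=b_{a,\theta,u}$.

Let $\chi$ indicate that the phase meets $I$. Among the blocks for $(a,\theta,u)$, let $s$ count those started in $I$. Let $f$ count those that are started in $I$, completed in $I$ and low. Arm $a$ is pulled at most $b(s+\chi)$ times in $I$.

Given that a block starts in $I$, its entries are fresh. By Lemma 1, it would be low with probability at least $1/2$ if the means of $I$ persisted. All blocks started in $I$, except possibly the last, are completed in $I$. Hence $\mathbb Es\le2\mathbb E(f+\chi)$, and the pair $(I,a)$ contributes at most $4ub\,\mathbb E(2f+3\chi)$.

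Now sum over $I$ and $a$. The terms $ubf$ total at most the final value of $S_\theta$. By the alarm rule and (4), this value is at most $10^4\theta n+324W(\theta)/\theta$. By (4) again, the terms $ub\chi$ total at most $324\ell W(\theta)/\theta$. ∎

### A.4 Summing over phases

Fix a dyadic $\theta$. Let phases $j=1,\dots,J$ be those that start by time $T$, with starting times $t_j$ and levels $k_j$. A phase of level $k\ge1$ follows a completed phase of length $2^{k-1}$, and at most $T$ phases have level $0$. So
$$\sum_{j\le J}2^{k_j}\le3T.\tag{6}$$
Put $B_k=2^k\Delta_k$. Apply Lemma 4 to phase $j$ with $\max\{\theta,\Delta_{k_j}\}$ in place of $\theta$. Each change is interior to at most one phase, so
$$\operatorname{Regret}(T)\le C\Big(T\theta+\frac{LW(\theta)}\theta+\mathbb E\sum_{j\le J}B_{k_j}\Big).\tag{7}$$

By (5), $B_k\le B_{k+1}\le2B_k\le B_{k+2}$, and hence $\sum_{i<k}B_i\le3B_k$. Moreover,
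$$B_k\le2^k\theta+2\cdot10^6\,W(\theta)/\theta.\tag{8}$$
This is clear if $\Delta_k\le\theta$. Otherwise $\Delta_k/2\ge\theta$ violates (2), so $2^k\Delta_k^2<4\cdot10^6W(\theta)$, and (8) follows.

Define the potential
$$\Phi_j=\begin{cases}-\sum_{i<k_j}B_i&\text{if the state is accurate for the means at }t_j,\\ B_{k_j}&\text{otherwise.}\end{cases}$$
Call phase $j$ *disturbed* if a new segment begins in $(t_j,t_{j+1}]$. Call it *unlucky* if it is undisturbed and violates (a) or (b) of Lemma 3. An undisturbed phase coincides with the run that uses the same randomness with the means frozen at $t_j$. So, given its past, a phase is unlucky with probability at most $1/20$.

Suppose phase $j$ is neither disturbed nor unlucky. If its state is accurate, it moves to an accurate state one level higher. Otherwise it moves to some accurate state, possibly $(0,1)$. In both cases $\Phi_{j+1}-\Phi_j\le-B_{k_j}$.

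For any phase, $\Phi_{j+1}-\Phi_j\le5B_{k_j}$. Also $\Phi_1=0$ and $\Phi_{J+1}\ge-4B_{k_J}$. Telescoping gives
$$\sum_{j\le J}B_{k_j}\le4B_{k_J}+6\sum_{j\text{ disturbed}}B_{k_j}+6\sum_{j\text{ unlucky}}B_{k_j}.$$
In expectation, the last term is at most $0.3$ times the left side, which is bounded by (6). At most $L-1$ phases are disturbed. Thus (6) and (8) give
$$\mathbb E\sum_{j\le J}B_{k_j}\le C\big(T\theta+LW(\theta)/\theta\big).$$
With (7), this proves the first claim of Theorem 1.

### A.5 Comparing $W$ with $V$

**Lemma 5.** *For dyadic $\theta\le1/2$ and $Q=\min\{M,\log_2(1/\theta)\}$,*
$$W(\theta)\le C\min\{\log^2(2Q),\rho^2\}\,V(\theta).$$

*Proof.* Fix $x$ and consider the dyadic pairs $u,v\ge\theta$ with $[x-u,x+v]\subset[0,1]$. Write $u/v=2^s$, $w=\max\{u,v\}$ and $h_a(u,v)=uvN_a(x-u,x+v)$. Then $uv=2^{-|s|}w^2$, and $[x-u,x+v]$ contains $[x-w,x]$ or $[x,x+w]$. For $s\ne0$ we have $w\ge2\theta$, so (1) gives
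$$\sum_ah_a(u,v)\le4\cdot2^{-|s|}V(\theta).\tag{9}$$

*First bound.* Let $H_s=\sum_a\max_{u/v=2^s}h_a(u,v)$. By definition, $H_s\le V(\theta)$. For $s\ne0$, choose the same maximizing pair for arms with the same corruption function. At most $Q$ distinct pairs occur, so (9) gives $H_s\le4Q2^{-|s|}V(\theta)$. The sum defining $W$ at $x$ is therefore at most
$$\sum_{s\in\mathbb Z}(1+|s|)\min\{1,4Q2^{-|s|}\}V(\theta)\le C\log^2(2Q)V(\theta).$$

*Second bound.* Let $r=\min\{x,1-x\}$. If $w\le r$, the definition of $\rho$ gives
$$h_a(u,v)\le(1+\rho)^22^{-|s|}w^2N_a(x-w,x+w).$$
Since $\sum_s(1+|s|)2^{-|s|}=7$, these pairs contribute at most $7(1+\rho)^2V(\theta)$. All other pairs satisfy $\min\{u,v\}\le r<w$, and there are at most $|s|$ of them for each $s$. By (9), they contribute at most $\sum_s4|s|(1+|s|)2^{-|s|}V(\theta)\le CV(\theta)$. ∎

To finish, set $\theta_0=2\Psi/T$. Some $\theta_1$ satisfies $T\theta_1+LV(\theta_1)/\theta_1\le2\Psi$. Then $\theta_1\le\theta_0$, so $LV(\theta_0)/\theta_0\le2\Psi$. Since $V\ge2/\pi^2$ on $(0,1/2]$ and $L\le T$, we also have $\Psi\ge\sqrt{LT}/2$. Hence $\theta_0\ge\sqrt{L/T}$.

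Let $\theta$ be the power of two in $[\Lambda\theta_0,2\Lambda\theta_0)$, and note that $\Lambda\ge1$. If $\theta\ge1$, the regret is at most $T\le T\theta\le4\Lambda\Psi$. Otherwise $\log_2(1/\theta)\le\frac12\log_2(T/L)$, and Lemma 5 gives $W(\theta)\le C\Lambda^2V(\theta_0)$. Thus $T\theta+LW(\theta)/\theta\le C\Lambda\Psi$. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

*One change.* Fix an algorithm and a horizon $n$. Let $r$ be its worst regret over environments with at most two segments. We show that
$$r\ge\min\big\{n\theta/16,\ \sqrt{nV(\theta)}/36\big\}.\tag{10}$$
Some arm is pulled first with probability at most $1/2$. Giving it mean $1$ and the others mean $0$ shows that $r\ge1/2$. We may assume $r<n\theta/16$.

Choose $x$ and $u_a,v_a\ge\theta$ with $[x-u_a,x+v_a]\subset[0,1]$ and $\sum_au_av_aN_a\ge V(\theta)/2$, where $N_a=N_a(x-u_a,x+v_a)$. Let $a_0$ have the smallest summand. The other summands total at least $V(\theta)/4$. In the stationary *base environment*, arm $a_0$ has mean $x$ and every other arm has mean $x-u_a$.

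Fix $a\ne a_0$ and put $h=\lceil8r/v_a\rceil\le10r/v_a\le n$. The horizon contains at least $n/(2h)$ disjoint windows of length $h$. Fix one, and let $Z$ count the pulls of $a$ in it.

In the *alternative environment*, the mean of $a$ rises to $x+v_a$ at the start of this window and stays there. Every pull of another arm then costs at least $v_a$. Under the alternative, $Z<h/2$ therefore has probability at most $2r/(v_ah)\le1/4$.

Let $j=\lceil\min\{h/2,N_a/4\}\rceil$. The event $\{Z\ge j\}$ is determined by the first $j-1$ samples of $a$ in the window, together with independent randomness whose law is the same in both environments. The two laws of these samples have Bhattacharyya coefficient $\cos^{j-1}(N_a^{-1/2})$. Their total variation distance is thus at most
$$\sqrt{1-\cos^{2(j-1)}(N_a^{-1/2})}\le\sqrt{(j-1)/N_a}\le1/2.$$
In the base environment it follows that $\mathbb P(Z\ge j)\ge1/4$, so $\mathbb EZ\ge\min\{h/8,N_a/16\}$.

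Summing over windows, arm $a$ contributes at least
$$\min\Big\{\frac{n\theta}{16},\ \frac{nu_av_aN_a}{320r}\Big\}$$
to the base regret. Since $r<n\theta/16$, the minimum is its second entry. Summing over $a\ne a_0$ gives $r^2\ge nV(\theta)/1280$, which proves (10).

*Many changes.* Take $m=\lfloor L/2\rfloor\ge L/3$ consecutive periods of length $n=\lfloor T/m\rfloor\ge T/(2m)$. Fix their environments one after another. Once the earlier environments are fixed, their feedback acts as internal randomness of the algorithm, so (10) applies to the next period. Extend the last segment to time $T$. This uses at most $L$ segments and gives
$$\mathcal R^*(T,L)\ge m\min\Big\{\frac{n\theta}{16},\frac{\sqrt{nV(\theta)}}{36}\Big\}\ge\frac1{90}\min\big\{T\theta,\sqrt{LTV(\theta)}\big\}.$$

Finally, take $\theta=\Psi/(2T)\le1/4$. Then $T\theta=\Psi/2$, and the definition of $\Psi$ gives $LV(\theta)/\theta\ge\Psi/2$. Both entries of the minimum are at least $\Psi/2$. ∎

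## Appendix C. Proofs of the Corollaries

**Corollary 1.** We have $\phi_a'=|\kappa_a|/(2\sqrt h)\ge|\kappa_a|$, where $h=g_a(1-g_a)$ is concave and non-negative. The function $h$ dominates the tent function on $[0,1]$ with the same peak, so $\int_0^1h^{-1/2}\le2(\max h)^{-1/2}$. Hence $\phi_a'\ge1/(2\sigma_a)$, and
$$N_a(y,z)\le4\sigma_a^2/(z-y)^2.$$
Since $uv/(u+v)^2\le\min\{u/v,v/u\}$, we get $W(\theta)\le28\Sigma$, where $\Sigma=\sum_a\sigma_a^2$.

If $L\Sigma\ge T$, bound the regret by $T$. Otherwise apply Theorem 1 with a dyadic $\theta\asymp\sqrt{L\Sigma/T}$. The lower bound is Theorem 2 with $V(1/2)=\Sigma/4$. ∎

**Corollary 2.** The $g_a$ take values in $[1/4,3/4]$, where $1\le\psi'\le2/\sqrt3$. On an interval of length $w$ containing $x$, the increment of $\phi_a$ is therefore of order $w(w+|x-z_a|)^2$. This gives $\rho=O(1)$ and, for $\theta\le1/2$,
$$V(\theta)\asymp\sup_{x\in[\theta,1-\theta]}\sum_a(\theta+|x-z_a|)^{-4}.$$
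If all $z_a=1/2$, this is $K\theta^{-4}$. If $z_a=a/K$, it is of order $\theta^{-4}+K\theta^{-3}$: compare with an integral for the upper bound, and take $x=1-\theta$ for the lower bound. Minimizing in the definition of $\Psi$ and applying Theorems 1 and 2 gives the rates. ∎

**Corollary 3.** Put $r_a=K^{-a/2}$. Define $g_a$ on $\mathbb R$ by $g_a(1/2)=1/2$, with slope $1/(2\sqrt K)$ where $r_{a+1}<|x-1/2|\le r_a$ and slope $1/2$ elsewhere. It maps $[0,1]$ into $[1/4,3/4]$.

*Unknown change times.* The increment of $g_a$ on $[1/2-r_a,1/2+r_a]$ is at most $2r_a/\sqrt K$. Taking $x=1/2$ and $u=v=r_a$ for arm $a$ gives $V(r_K)\ge3K^2/16$. If $T/L\ge K^{K+2}$, then $Tr_K\ge K\sqrt{LT}$. Theorem 2 now gives the lower bound.

*Known change times.* At each reward level, at most one arm has the small slope. So $\sum_a(g_a')^{-2}\le8K$ almost everywhere, and Jensen's inequality gives
$$\sum_a\big(g_a(y+d)-g_a(y)\big)^{-2}\le8K/d^2.\tag{11}$$
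Consider a segment of length $n$ and put $\eta=\sqrt{K\log K/n}$. We show that regret $O(n\eta)$ is attainable, which is trivial if $\eta>1$. Otherwise, pull an arm with the largest MOSS-type index. After $j$ pulls of arm $a$ with average feedback $\hat\lambda_{a,j}$, its index is
$$U_{a,j}=g_a^{-1}\Big(\hat\lambda_{a,j}+\sqrt{(4/j)\log(n/j)}\Big),\qquad U_{a,0}=\infty.$$
Lemma 9.3 of Lattimore and Szepesvári (2020) states that averages $\bar X_j$ of independent centered 1-sub-Gaussian variables satisfy, for $s>0$,
$$\mathbb P\Big(\exists j\ge1:\bar X_j+\sqrt{(4/j)\log_+(n/j)}\le-s\Big)\le\frac{15}{ns^2}.$$
For a best arm $*$, let $Z=(\mu_*-\min_{j\le n}U_{*,j})_+$. All slopes are at least $1/(2\sqrt K)$, so $\mathbb P(Z\ge z)\le60K/(nz^2)$ and $\mathbb EZ=O(\sqrt{K/n})$.

Assign to each suboptimal arm the dyadic $d$ for which its gap lies in $[2d,4d)$. Arms with $d<\max\{Z,\eta\}$ cost at most $4n(\mathbb EZ+\eta)=O(n\eta)$ in total.

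Any other arm is pulled again after $j$ pulls only if $U_{a,j}\ge\mu_*-d$. Let $s_a=g_a(\mu_*-d)-g_a(\mu_*-2d)\le d$. The square-root term in the index is at most $s_a/2$ once $j\ge16s_a^{-2}\log(e+ns_a^2)$. By Hoeffding's inequality, the expected number of $j$ with $U_{a,j}\ge\mu_*-d$ is then $O(s_a^{-2}\log(e+nd^2))$. By (11), these arms cost at most
$$C\sum_{\text{dyadic }d\ge\eta}\frac{K\log(e+nd^2)}d\le\frac{CK\log(e+n\eta^2)}\eta=O(n\eta).$$
Restarting on each segment and applying the Cauchy–Schwarz inequality gives $O(\sqrt{KLT\log K})$. ∎

**Corollary 4.** The stated randomized response is $\epsilon_a$-locally differentially private. It has $\kappa_a=(e^{\epsilon_a}-1)/(e^{\epsilon_a}+1)$ and $\sigma_a=1/\arcsin\kappa_a\asymp1/\kappa_a$. Corollary 1 gives the claimed rate for this mechanism.

For other mechanisms we use the known extremality of randomized response on binary inputs (Kairouz, Oh and Viswanath 2016), which can be checked directly. Given an $\epsilon$-locally differentially private pair $(Q_0,Q_1)$, the measures
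$$P_i=\frac{e^\epsilon Q_i-Q_{1-i}}{e^\epsilon-1},\qquad i\in\{0,1\},$$
are probability laws, and $Q_i=(e^\epsilon P_i+P_{1-i})/(1+e^\epsilon)$. A learner who observes the randomized response $F$ can therefore simulate the mechanism by sampling from $P_F$. Doing so at every step transfers the lower bound of Corollary 1 to all adaptive choices of mechanisms. ∎
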